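# Polylogarithmic Subsampling in Cooperative Multi-Agent Reinforcement Learning Works Exactly on Hierarchical Mean Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling lets each of $n$ cooperating agents act after looking at only a few others. We determine the interaction networks on which this can be nearly optimal. Consider policies in which every agent inspects, and is inspected by, at most $\kappa$ agents per step, and take any family of undirected weighted networks with comparable degrees, sparse or dense. We prove that $\kappa=\mathrm{poly}(\log n,d,1/\epsilon)$ suffices to come within $\epsilon$ of the centralized optimum, on every Lipschitz task with $d$ interaction features, **if and only if** the networks are approximated in cut norm by a bounded number of nested mean-field layers of rank $\mathrm{poly}(\log n,1/\epsilon)$. Sufficiency is achieved by a new algorithm, Hierarchical Mean-Field Subsampling (`HMFS`). Necessity holds even for adaptive sampling with shared randomness and unlimited computation. As consequences, the weights $|i-j|^{-\alpha}$ admit efficient subsampling exactly when $\alpha\ne1$, and agents interacting along the rows and columns of a grid need $\kappa=\Omega(n^{1/4})$ on one fixed finite task.

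## 1 Introduction

Large cooperative multi-agent reinforcement learning (MARL) problems are usually made tractable in one of two ways. On sparse networks, an agent ignores everyone outside a small neighborhood (Qu et al., 2019). In homogeneous populations, it replaces the others by their empirical distribution, which can be estimated from a small sample (Anand et al., 2025).

Many networks belong to neither regime. Anand, Hoffmann, Liaw and Wierman (2026) ask whether non-uniform interactions can be handled at a cost polylogarithmic in the number of agents. Their algorithm, `GMFS`, has each agent sample $\kappa$ neighbors in proportion to graphon weights. They state an $\tilde O(1/\sqrt\kappa)$ gap for the value function of a representative agent, with constants that do not depend on the network, and they leave lower bounds open.

We show that no network-independent guarantee can hold against the optimal joint policy of the $n$-agent system. The structure of the network therefore matters, which raises the question:

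> *On which networks can every cooperative task be solved nearly optimally when each agent samples only polylogarithmically many others?*

### 1.1 Contributions

- **A characterization (§4).** For policies with bounded sampling load, the answer is the networks that are close to a bounded-depth hierarchy of low-rank mean fields (Theorem 4.1). No density, geometry or symmetry is assumed.
- **The `HMFS` algorithm (§3).** On a hierarchy of depth $D$ and rank $R$, a stationary policy with $(dRD\log n/\epsilon)^{O(D)}$ inspections per agent is $\epsilon$-optimal among all centralized closed-loop policies. The bound does not depend on the numbers of states and actions. An exponent linear in $D$ is necessary.
- **Two obstructions (§4, §5).** We give two lower bounds, and prove that any network avoiding both has the required hierarchy.

### 1.2 Related Literature

**Mean-field and graphon control.** Hu et al. (2022) and Mekkaoui and Pham (2026) approximate heterogeneous teams by continuum limits. Schmidt and Cui (2026) use local limits of sparse graphs. Zhang et al. (2022) prove near-optimality of few-hop policies under conditions on the model. These are sufficient conditions, each within one regime.

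**Local coordination.** The closest converse is due to Hutchcroft, Rospuskova and Tamuz (2026). For a pure coordination game on bounded-degree graphs, with bounded-radius communication and no global coordination device, they show that near-efficiency is equivalent to amenability. Our first obstruction shares their idea of making agents agree on one of two indistinguishable options. We encode that ambiguity in the initial states, in a way that survives shared randomness, non-local sampling and unbounded degrees. With unbounded degrees, amenability is no longer the criterion.

**Dense and sparse optimization.** The value of a dense constraint problem can be estimated from a small sample (Alon et al., 2003), and the optimal sample size is now known (Bei and Wu, 2026; Bender and Krauthgamer, 2026). Romero et al. (2021) unify dense and sparse approximation schemes through a sufficient condition called pliability. Our hierarchies are a bounded-entry version of multilevel low-rank matrices (Parshakova et al., 2023).

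**Techniques.** `HMFS` combines sparse sampling (Kearns et al., 2002) with the use of correlated softmax choices for replicability (Bun et al., 2023). Our second obstruction combines secret sharing (Shamir, 1979) with the sum-check argument (Lund et al., 1992), in the spirit of the round hierarchy of Gur and Rothblum (2017). The structural argument uses expander decomposition (Kannan et al., 2004), weak regularity (Frieze and Kannan, 1999), and a variant of the link between local correlation and rank in Barak et al. (2011).

## 2 Preliminaries

**Notation.** Let $\lg n=\log_2(2n)$. For a matrix $X$, we write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. We use the cut norm in the form
$$\|X\|_\square=\frac1n\max_{f\in[-1,1]^n}\|Xf\|_1 .$$
For a partition $\mathcal P$ of $[n]$, $\mathcal P(i)$ is the part containing $i$. Partitions $\mathcal P_1,\mathcal P_2,\dots$ are *nested* if each refines the previous one.

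**Networks.** A network on $n\ge2$ agents is a symmetric nonnegative matrix $w$ with zero diagonal and positive degrees $\deg_i=\sum_jw_{ij}$. Put
$$\bar w_{ij}=\frac{w_{ij}}{\deg_i},\qquad G=\frac{w}{\deg_{\max}},\qquad \nu=\frac{\deg_{\max}}{\deg_{\min}},\qquad N=\nu\lg n .$$
The matrix $G$ is symmetric, has row sums at most $1$, and satisfies $G\le\bar w$ entrywise. When the degrees agree up to polylogarithmic factors, $N$ is polylogarithmic in $n$.

### 2.1 Problem Formulation

Fix a discount $\gamma\in(0,1)$ and a Lipschitz constant $L\ge1$ throughout.

**Definition 2.1 (Task).** A task of dimension $d$ has finite state and action sets $\mathcal S,\mathcal A$, an $\ell_p$ norm $\|\cdot\|$ on $\mathbb R^d$, and features $\psi:\mathcal S\to\mathbb R^d$ with $\|\psi(s)\|\le1$. Its reward $r(s,a,g)\in[-1,1]$ and transition kernel $P(\cdot\mid s,a,g)$ are $L$-Lipschitz in $g\in\mathbb R^d$, the latter in total variation.

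In joint state $\mathbf s$, agent $i$ feels the field $g_i(\mathbf s)=\sum_j\bar w_{ij}\psi(s_j)$. Agents move independently according to $P(\cdot\mid s_i,a_i,g_i)$, and the team earns
$$\bar r(\mathbf s,\mathbf a,\mathbf g)=\frac1n\sum_ir(s_i,a_i,g_i).$$
Let $V^*$ and $Q^*$ be the optimal discounted values over all centralized policies. The *gap* of a policy $\pi$ is $\max_{\mathbf s}\big(V^*(\mathbf s)-V^\pi(\mathbf s)\big)$.

The tabular model of Anand et al. (2026) is the case of one-hot features, with $d=|\mathcal S|$ and the $\ell_1$ norm. Its $r$ and $P$ extend to $\mathbb R^d$ through a $2$-Lipschitz retraction onto the simplex.

**Definition 2.2 (Sparse policy).** A policy is *$\kappa$-sparse* if it has the following form. All agents share a random seed. At each step, each agent inspects its own state and possibly others, adaptively and at most $\kappa$ in total. It then acts as a function of its identity, the seed, and everything it has seen. On every run, no agent is inspected by more than $\kappa$ agents in one step.

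The policy may depend arbitrarily on the network and the task. Let $\kappa^*(w,d,\epsilon)$ be the least $\kappa$ such that every task of dimension at most $d$ has a $\kappa$-sparse policy with gap at most $\epsilon$.

This class contains the few-hop policies whose neighborhoods have size at most $\kappa$. It also covers `GMFS`, under which every agent is inspected $O(\kappa\nu+\log n)$ times per step, except with polynomially small probability. It excludes schemes in which the whole population polls the same few agents.

**Definition 2.3 (Hierarchical mean field).** A matrix $M$ has *depth $D$ and rank $R$* if there are nested partitions $\mathcal P_1,\dots,\mathcal P_D$ and vectors $u_i^\ell,v_i^\ell\in[-1,1]^R$ with
$$M_{ij}=\sum_{\ell=1}^D\mathbb 1\{j\in\mathcal P_\ell(i)\}\,\frac{\langle u_i^\ell,v_j^\ell\rangle}{|\mathcal P_\ell(i)|}.$$
Let $\mathrm{rk}_D(w,\epsilon)$ be the least $R\ge1$ for which some such $M$ satisfies $\|\bar w-M\|_\square\le\epsilon$.

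In words, each agent belongs to $D$ nested clusters and feels each of them through $R$ bounded averages.

**Motivating examples.** A dense graphon needs one cluster. A lattice needs one level of small clusters. Households inside districts inside a city need a fixed number of levels. Now consider robots on a $\sqrt n\times\sqrt n$ grid, each interacting equally with all others in its row and column. This *aisle network* is also built from mean fields, but its clusters cross instead of nesting.

## 3 Hierarchical Mean-Field Subsampling (HMFS)

Suppose $M$ approximates $\bar w$ and has depth $D$ and rank $R$. The algorithm chooses in advance the averages that each large cluster should produce over the next $H$ steps. Once these are fixed, small teams can optimize separately. The averages are chosen by a dynamic program on a tree, which each agent solves along its own branch by sampling.

The parameters $H,\lambda,\eta,\beta,m$ are set in Appendix A, and $1/\eta$ is an integer. If $n<\eta^{-4}$, everyone inspects everyone and plays optimally, so assume $n\ge\eta^{-4}$.

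**Definition 3.1 (Teams and the planning tree).** Let $\mathcal P_0=\{[n]\}$, and let $\mathcal P_{D+1}$ consist of singletons. Call a part *large* if it has at least $\eta^{-4}$ agents. The large parts of $\mathcal P_0,\dots,\mathcal P_D$ are the internal nodes of a tree $\mathcal T_0$, with equal sets on different levels counted separately.

Under each internal node, greedily pack the small parts of the next level into *teams* of fewer than $2\eta^{-4}$ agents, so that at most one has fewer than $\eta^{-4}$. The teams are the leaves of $\mathcal T_0$.

Obtain $\mathcal T$ by inserting two layers below each internal node.

1. Sort its children into *classes* according to the interval $[2^j,2^{j+1})$ containing their size.
2. Split each class uniformly at random into *groups* with prescribed numbers of members in $[\eta^{-2},2\eta^{-2})$. A class with fewer than $\eta^{-2}$ members forms one group.

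We identify a node with the set of agents below it. The tree $\mathcal T_0$ has at most $5Dn\eta^4$ nodes, and each team has at most $h=3(D+1)$ ancestors in $\mathcal T$.

**Definition 3.2 (Plans).** Let $J=DRd$. For a set $B$ of agents, define
$$y_B(\mathbf s)=\frac1{|B|}\sum_{j\in B}\big(v^\ell_{j,k}\,\psi(s_j)\big)_{\ell\le D,\,k\le R}\in[-1,1]^J .$$
A *plan* $x$ assigns a *quota* $x_B(t)\in[-1,1]^J\cap\eta\mathbb Z^J$ to every non-root node $B$ and time $0\le t<H$. Each group must have the same quotas as its class. Define two penalties,
$$I_t(x)=\sum_{B}\frac{|B|}n\Big\|x_B(t)-\sum_{B'\text{ child of }B}\frac{|B'|}{|B|}x_{B'}(t)\Big\|_1,\qquad E_t(x,\mathbf s)=\sum_{T}\frac{|T|}n\|y_T(\mathbf s)-x_T(t)\|_1,$$
where $B$ ranges over internal non-root nodes and $T$ over teams.

**Definition 3.3 (Planned system).** Under plan $x$, give agent $i$ in team $T$ the field
$$g_i^x(t,\mathbf s)=\sum_{j\in T}\bar w_{ij}\psi(s_j)+\sum_{\substack{1\le\ell\le D\\ B=\mathcal P_\ell(i)\text{ large}}}\ \sum_{k\le R}u^\ell_{i,k}\Big[x_B(t)-\frac{|T|}{|B|}x_T(t)\Big]_{\ell,k}.\tag{1}$$
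The planned system runs for $H$ steps with these fields and with step payoff $\gamma^t\bar r-2\lambda E_t$. Let $V_t^x$ be its optimal value from time $t$. The *score* of $x$ at the current state $\mathbf s$ is
$$F(x)=V_0^x(\mathbf s)-2\lambda\sum_{t<H}I_t(x).$$

Teams do not interact in the planned system. It therefore has an optimal first action $\mathbf a^x$ whose restriction to $T$ depends only on $\mathbf s_T$ and the quotas of $T$ and its ancestors. Ties are broken by a fixed rule.

**The dynamic program.** The *decision* at an internal node is the list of its children's quotas; at a class there is nothing to decide. Charging each term of $I_t$ to the teams below that node gives
$$F(x)=\sum_T\frac{|T|}nf_T,$$
where $f_T$ depends only on $\mathbf s_T$ and the decisions at the ancestors of $T$. For decisions $\mathbf z$ along the path from the root to $B$ inclusive, put
$$U_B(\mathbf z)=\sum_{B'\text{ child of }B}\frac{|B'|}{|B|}\begin{cases}f_{B'}(\mathbf z)&\text{if }B'\text{ is a team},\\ \max_{z}U_{B'}(\mathbf z,z)&\text{otherwise.}\end{cases}\tag{2}$$
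Then $\max_xF(x)=\max_zU_{\rm root}(z)$.

A *sampled estimate* $\hat U_B$ replaces the sum in (2) by an average over $m$ children, drawn independently with probabilities $|B'|/|B|$, and recurses with fresh draws. The same draws serve for every $\mathbf z$.

**Algorithm 1: `HMFS`, one time step**

1. From a fresh seed, draw the groups, all agents' samples, and an independent standard Gumbel variable $Z_{B,z}$ for each node $B$ and decision $z$.
2. If the samples would violate the load limit $\kappa$, every agent takes a default action. Otherwise, each agent $i$ performs steps 3–5.
3. Inspect its own team. For each ancestor $B$, form an independent sampled estimate $\hat U_B$ by inspecting the sampled teams.
4. From the root down, given the decisions $\mathbf z$ already chosen, choose at $B$ the decision $z$ maximizing $\beta\hat U_B(\mathbf z,z)+Z_{B,z}$.
5. Play $a_i^x$ for the resulting quotas.

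## 4 Theoretical Guarantees and Analysis

**Theorem 4.1 (Characterization).** *For any family $\mathcal F$ of networks, the following are equivalent.*

*(a) There is $c$ such that $\kappa^*(w,d,\epsilon)\le(dN/\epsilon)^c$ for all $w\in\mathcal F$, $d\ge1$ and $\epsilon\in(0,1)$.*

*(b) There are $D$ and $c'$ such that $\mathrm{rk}_D(w,\epsilon)\le(N/\epsilon)^{c'}$ for all $w\in\mathcal F$ and $\epsilon\in(0,1)$.*

We call such a family *efficient*. Since (b) involves neither $\gamma$ nor $L$, efficiency is a property of the networks alone. The implication from (b) to (a) follows from the guarantee for `HMFS`.

**Theorem 4.2 (Upper bound).** *There is $C=C(\gamma,L)$ such that, for $\epsilon\in(0,1)$,*
$$\mathrm{rk}_D\Big(w,\frac{(\epsilon/2)^C}{d\nu}\Big)\le R\quad\Longrightarrow\quad\kappa^*(w,d,\epsilon)\le(dRDN/\epsilon)^{CD}.$$

The converse rests on two lower bounds.

**Definition 4.3.** Let $X$ be symmetric and nonnegative. A set $B$ is a *$\varphi$-expander for $X$* if $\sum_{i\in U,\,j\in B\setminus U}X_{ij}\ge\varphi|U|$ whenever $U\subset B$ and $|U|\le|B|/2$.

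A *kernel of scale $\mu$* is a positive semidefinite matrix $K$ with nonnegative entries, diagonal at most $1$, and $\|K\|\le\mu$. Let $\mathcal K_\mu$ be the set of these kernels on $[n]$.

For example, the same-part indicator of a partition into parts of size at most $\mu$ belongs to $\mathcal K_\mu$.

**Theorem 4.4 (Alignment obstruction).** *Let $\varphi,\delta\in(0,1]$, $\mu\ge1$, $K\in\mathcal K_\mu$ and $q=\lceil(24/(\varphi\delta))^2\rceil$. Suppose that disjoint $\varphi$-expanders for $G\circ K$, each of size at least $8q\kappa^2\mu$, cover at least $\delta n$ agents. Then there is a task of dimension $q$, depending only on $q$, on which every $\kappa$-sparse policy has gap at least $\gamma\varphi\delta/12$.*

**Theorem 4.5 (Depth obstruction).** *Let $\varphi,\delta\in(0,1]$, and let $D\ge1$, $k\ge2$ and $b\ge8Dk/\delta$ be integers. Suppose that $\mathcal P_1,\dots,\mathcal P_{D+1}$ are nested partitions such that:*

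- *every part of $\mathcal P_1,\dots,\mathcal P_D$ is a $\varphi$-expander for $G$;*
- *every non-singleton part of $\mathcal P_2,\dots,\mathcal P_{D+1}$ has at most $1/b$ times the size of its parent;*
- *the non-singleton parts of $\mathcal P_{D+1}$ cover at least $\delta n$ agents.*

*Then there is a task of dimension $O\big(D^3(k\log b+\log n)/(\varphi\delta)^2\big)$ on which every policy making fewer than $k^D$ inspections per agent and step has gap at least $\gamma\varphi\delta/(16D)$. No load limit is needed here.*

**Corollary 4.6.**

1. *The following families are efficient: networks with weights in $[0,1]$ and degrees $\Omega(n)$; radial and exponential-decay weights on cubic grids of fixed dimension, uniformly in the interaction range; and planar graphs of bounded degree.*
2. *For fixed $\alpha\ge0$, the networks $w_{ij}=|i-j|^{-\alpha}$ form an efficient family if and only if $\alpha\ne1$.*
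3. *On aisle networks, one fixed finite task has gap $\Omega(1)$ unless $\kappa=\Omega(n^{1/4})$. On regular expanders of fixed degree, the same holds with $\kappa=\Omega(n^{1/2})$.*

**Sample complexity and optimality.** The tasks in part 3 are tabular and satisfy the Lipschitz assumptions of Anand et al. (2026). So the team gap of `GMFS` cannot tend to zero with $\kappa$ uniformly over networks.

The exponent in Theorem 4.2 must grow linearly with $D$. Take $b=8Dk$ and $n=2b^D$. Starting from $\mathcal P_1=\{[n]\}$, repeatedly split each part into $b$ equal pieces. For each $\ell\le D$, let agent $i$ spread weight $1/D$ uniformly over the other members of $\mathcal P_\ell(i)$. This network has depth $D+1$ and rank $2$ exactly, where a last level of singletons cancels the diagonal. Theorem 4.5, with $\varphi=1/(2D)$ and $\delta=1$, gives $\kappa^*\ge d^{\,D-o(1)}$ at a fixed accuracy as $k\to\infty$.

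## 5 Proof Outline

**Step 1: Reducing control to a tree problem (Appendix A).** The score of any plan is, up to a small error, a lower bound on the value of its first action. Conversely, some plan has a nearly optimal score. The reason is that there are so few plans, $e^{\theta n}$ for a small $\theta$, that choosing one in hindsight gains little. Shared Gumbel variables make most agents reconstruct the same plan from different samples.

**Step 2: The obstructions (Appendix B).** In the alignment task, agents see correlated vectors only up to sign and must orient them consistently. A variance bound shows that a sparse policy cannot do so on a set much larger than the correlation scale. In the depth task, acting well requires recovering a recursively shared secret, and fewer than $k^D$ shares reveal nothing about it.

**Step 3: Extracting the hierarchy (Appendix C).** Without the alignment obstruction, each scale $\mu$ has a partition into parts not much larger than $\mu$ whose cut edges are nearly orthogonal to every kernel of scale $\mu$. By duality, those edges have low approximate rank inside any moderately larger cluster. We remove them, split the cluster, and repeat. The depth obstruction stops this process after a bounded number of rounds.

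## 6 Conclusion

Locality, mean-field averaging, and bounded nestings of the two account for every network family on which sparse policies are efficient for all Lipschitz tasks.

**Limitations and Future Work.** We count observations, with the network and task known. `HMFS` searches exhaustively over plans and team policies, and we claim no polynomial running time. The converse uses inverse-polylogarithmic accuracy and tasks with many states but few features. It remains open to characterize the networks that are good for tasks with a fixed number of states, or for policies with no load limit. Directed networks are also open.

---

**Outline of the Appendices.** Appendix A proves Theorem 4.2. Appendix B proves Theorems 4.4 and 4.5. Appendix C completes Theorem 4.1, and Appendix D proves Corollary 4.6.

Besides the Efron–Stein inequality, we use three standard facts (Boucheron et al., 2013).

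- *Maximal inequality.* If $\xi_1,\dots,\xi_k$ are centered functions of independent variables, each with bounded differences $(c_j)$, then $\mathbb E\max_l\xi_l\le(\frac12\sum_jc_j^2\ln k)^{1/2}$.
- *Chernoff bound.* A sum of independent indicators with mean at most $\kappa_0$ reaches $t\ge6\kappa_0$ with probability at most $2^{-t}$.
- *Gaussian Poincaré inequality.* If $\xi\sim\mathcal N(0,\Sigma)$, then $\mathrm{Var}f(\xi)\le\|\Sigma\|\,\mathbb E\|\nabla f(\xi)\|_2^2$.

## A Performance Gap of HMFS

Let $\zeta=\epsilon(1-\gamma)/10$, and let $H$ be the least integer with $\gamma^H/(1-\gamma)\le\zeta$. Put
$$\Gamma=\nu(2+2L)^{H+1},\quad\lambda=L(1+\Gamma),\quad\Gamma'=(1+4\lambda J)\Gamma,\quad\lambda'=L(1+\Gamma'),\quad\frac1\eta=\Big\lceil\frac{12HhJ\lambda'}{\zeta}\Big\rceil .$$
Since $H=O_\gamma(\log(2/\epsilon))$, the hypothesis of Theorem 4.2 with a large enough $C$ supplies $M$ with
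$$\|\bar w-M\|_\square\le\frac{\zeta}{2dH\lambda}.\tag{3}$$
The right side does not depend on $R$ or $D$.

Let $V_t,Q_t$ be the optimal values of the true system with step payoffs $\gamma^t\bar r$ and $V_H=0$. Then $V_0$ and $Q_0$ are within $\zeta$ of $V^*$ and $Q^*$.

### A.1 Lipschitz Continuity

**Lemma A.1.** *Changing one agent's state or action changes $V_t$ and $Q_t$ by at most $\Gamma/n$. Changing one agent's state changes $V_t^x$ by at most $\Gamma'/n$.*

*Proof.* Let $e_j=\deg_j/\deg_{\min}\in[1,\nu]$. Symmetry of $w$ gives $\sum_i\bar w_{ij}\le\sum_ie_i\bar w_{ij}=e_j$.

In either system, changing agent $j$ moves the field of agent $i$ by at most $2\bar w_{ij}$. It moves the penalty by at most $\chi/n$, where $\chi=0$ in the true system and $\chi=4\lambda J$ in the planned one. So the step payoff moves by at most $(2+2L+\chi)e_j/n$.

Suppose the value at time $t+1$ has differences at most $c_{t+1}e_i/n$ in each coordinate $i$. Couple the next states coordinate by coordinate. The expected continuation value moves by at most
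$$\frac{c_{t+1}}n\Big(e_j+2L\sum_ie_i\bar w_{ij}\Big)=\frac{(1+2L)c_{t+1}e_j}n .$$
Maximizing over actions preserves such bounds. We may thus take $c_H=0$ and $c_t=2+2L+\chi+(1+2L)c_{t+1}$. This gives $c_t\le(1+\chi)(2+2L)^{H+1}$. ∎

For arbitrary fields $\mathbf g$, define the backup
$$\mathsf B_tV(\mathbf s,\mathbf a;\mathbf g)=\gamma^t\bar r(\mathbf s,\mathbf a,\mathbf g)+\mathbb E\,V(\mathbf s'),\qquad s_i'\sim P(\cdot\mid s_i,a_i,g_i)\text{ independently}.$$
Write $|\mathbf g-\mathbf g'|=\frac1n\sum_i\|g_i-g_i'\|$. Lemma A.1 and the same coupling show that
$$\mathsf B_tV_{t+1}\text{ is $\lambda$-Lipschitz in }\mathbf g,\qquad\mathsf B_tV^x_{t+1}\text{ is $\lambda'$-Lipschitz in }\mathbf g.\tag{4}$$

Let $M'$ equal $\bar w$ on pairs in a common team and $M$ on all other pairs. Put $g_i'(\mathbf s)=\sum_jM'_{ij}\psi(s_j)$. Every small part lies inside a team, so $\mathbf g'$ is given by (1) with each quota $x_B(t)$ replaced by $y_B(\mathbf s)$.

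**Lemma A.2.** *For all $\mathbf s$, $x$ and $t$,*
$$|\mathbf g(\mathbf s)-\mathbf g'(\mathbf s)|\le\frac{\zeta}{H\lambda},\qquad|\mathbf g^x(t,\mathbf s)-\mathbf g'(\mathbf s)|\le2I_t(x)+2E_t(x,\mathbf s).$$

*Proof.* The within-team part of a matrix $X$ is the expectation of $SXS$, where $S$ is diagonal with one independent uniform sign per team. Its cut norm is therefore at most $\|X\|_\square$. Hence $\|\bar w-M'\|_\square\le2\|\bar w-M\|_\square$. Applying (3) to each of the $d$ coordinates of $\psi$ gives the first bound.

For $i\in T$, formula (1) gives
$$\|g_i^x-g_i'\|\le\sum_{\ell:\,B=\mathcal P_\ell(i)\text{ large}}\Big(\|[x_B(t)-y_B]_\ell\|_1+\|[x_T(t)-y_T]_\ell\|_1\Big),\tag{5}$$
where $[\cdot]_\ell$ selects the $\ell$-th block of coordinates. Each $y_B$ is the size-weighted average of the vectors $y_{B'}$ of its children. Applying the triangle inequality down the tree bounds $\sum_{B\in\mathcal P_\ell\text{ large}}\frac{|B|}n\|[x_B(t)-y_B]_\ell\|_1$ by the contribution of block $\ell$ to $I_t+E_t$. Now average (5) over $i$. ∎

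### A.2 Scores and Optimal Values

**Lemma A.3.** *Every plan satisfies $Q_0(\mathbf s,\mathbf a^x)\ge F(x)-\zeta$.*

*Proof.* Let $(\mathbf s_t,\mathbf a_t)$ be an optimally controlled trajectory of the planned system that starts with $(\mathbf s,\mathbf a^x)$. By (4) and Lemma A.2,
$$Q_t(\mathbf s_t,\mathbf a_t)\ge\mathsf B_tV_{t+1}(\mathbf s_t,\mathbf a_t;\mathbf g^x)-2\lambda I_t(x)-2\lambda E_t(x,\mathbf s_t)-\zeta/H .$$
Take expectations, use $V_{t+1}\ge Q_{t+1}$, and sum over $t<H$. ∎

**Lemma A.4.** *In expectation over the random groups, $\mathbb E\max_xF(x)\ge V_0(\mathbf s)-4\zeta$.*

*Proof.* Run the system with fields $\mathbf g'$ from $\mathbf s$, choosing $\mathbf a_t$ to maximize $Q_t(\mathbf s_t,\cdot)$. By (4) and Lemma A.2, $V_t(\mathbf s_t)\le\mathsf B_tV_{t+1}(\mathbf s_t,\mathbf a_t;\mathbf g')+\zeta/H$. Summing gives
$$\mathbb E\sum_{t<H}\gamma^t\bar r(\mathbf s_t,\mathbf a_t,\mathbf g')\ge V_0(\mathbf s)-\zeta.\tag{6}$$

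The values $V_t^x$ depend only on the quotas in $\mathcal T_0$. Let $\mathcal X$ be the set of assignments of those quotas. Then
$$\ln|\mathcal X|\le5Dn\eta^4HJ\ln(3/\eta)\le2n\eta^2 .$$
For fixed $x\in\mathcal X$, put $\xi_t(x)=V^x_{t+1}(\mathbf s_{t+1})-\mathbb E[V^x_{t+1}(\mathbf s_{t+1})\mid\mathbf s_t,\mathbf a_t]$. The next states are conditionally independent. Lemma A.1 and the maximal inequality therefore give $\mathbb E\max_x\xi_t(x)\le\Gamma'\eta\le\zeta/H$.

Let $X\in\mathcal X$ be obtained by rounding the realized averages $y_B(\mathbf s_t)$ to the grid. Along the trajectory, $E_t(X,\mathbf s_t)\le\eta J$, and (5) gives $|\mathbf g^X-\mathbf g'|\le2\eta J$. The Bellman inequality
$$V_t^x(\mathbf s_t)\ge\mathsf B_tV_{t+1}^x(\mathbf s_t,\mathbf a_t;\mathbf g^x)-2\lambda E_t(x,\mathbf s_t)$$
holds for all $x$ simultaneously, so we may apply it at $x=X$. Together with (4), it yields
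$$V_t^X(\mathbf s_t)\ge\gamma^t\bar r(\mathbf s_t,\mathbf a_t,\mathbf g')+V_{t+1}^X(\mathbf s_{t+1})-\xi_t(X)-4\eta J\lambda'.$$
Summing over $t$ and using (6) gives $\mathbb EV_0^X(\mathbf s)\ge V_0(\mathbf s)-3\zeta$. Fix a trajectory for which $V_0^X(\mathbf s)\ge V_0(\mathbf s)-3\zeta$.

Extend $X$ to $\mathcal T$ by giving each class, and each of its groups, the rounded average of that class. Before rounding, only group nodes contribute to $I_t$.

Consider a class $A$ whose members have sizes in $[\sigma,2\sigma)$. If $A$ is a single group, it contributes nothing. Otherwise, fix a coordinate. The numbers $|B|(y_B-y_A)$, over members $B$, sum to zero and have absolute value at most $4\sigma$. Sampling without replacement does not increase variance. So their sum over a random group of $p\ge\eta^{-2}$ members has expected absolute value at most $4\sigma\sqrt p\le4\sigma p\eta$. Summing over groups and coordinates, $A$ contributes at most $4\eta J|A|/n$ in expectation.

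Rounding adds at most $2\eta J$ per layer of $\mathcal T$. Thus $\mathbb EI_t\le6h\eta J$, and $2\lambda\sum_t\mathbb EI_t\le\zeta$. ∎

### A.3 Agreement from Independent Samples

A node other than a class has at most $2\eta^{-2}+\lg n$ children. Every node therefore has at most $e^\Xi$ decisions, where
$$\Xi=(2\eta^{-2}+\lg n)HJ\ln(3/\eta).$$
Also $|f_T|\le H+4\lambda HJ(h+1)\le1/\eta$. Set $\beta=h\Xi/\zeta$, and let $m$ be the least integer for which
$$\mathsf e:=\frac h\eta\sqrt{\frac{2(h\Xi+1)}m}\le\frac{\zeta}{2h\beta\Gamma}.$$
Let $x^\circ$ be the plan obtained by running step 4 of Algorithm 1 at every node, with the exact $U_B$ in place of $\hat U_B$.

**Lemma A.5.** *Condition on the groups and ignore step 2 of Algorithm 1. Then $\mathbb EF(x^\circ)\ge\max_xF(x)-\zeta$, and each agent $i$ plays $a_i^{x^\circ}$ with probability at least $1-\zeta/\Gamma$.*

*Proof.* The Gumbel rule selects $z$ with probability proportional to $e^{\beta U_B(\mathbf z,z)}$. This distribution has entropy at most $\Xi$, so its expected $U_B$ is within $\Xi/\beta$ of the maximum. Induction on the height in (2) bounds the total loss by $h\Xi/\beta=\zeta$.

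The error of $\hat U_B$ is at most the average uniform error at its sampled children, plus the sampling error at $B$ when exact child values are used. There are at most $e^{h\Xi}$ arguments $\mathbf z$. The maximal inequality bounds the expected supremum of the second term by $\mathsf e/h$. By induction, $\mathbb E\|\hat U_B-U_B\|_\infty\le\mathsf e$.

Fix an agent's samples and the decisions of $x^\circ$ above $B$. Both are independent of the Gumbel variables at $B$. Let $\theta=\|\hat U_B-U_B\|_\infty$. The exact and estimated rules both choose $z$ if $z$ wins the exact comparison by more than $2\beta\theta$. By the softmax formula, this has probability at least $e^{-2\beta\theta}$ times the probability that $z$ wins. So the two rules disagree with probability at most $2\beta\theta$.

Summing over the possible first ancestors of disagreement gives the bound $2h\beta\mathsf e\le\zeta/\Gamma$. ∎

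*Proof of Theorem 4.2.* Put $\kappa_0=2\eta^{-4}hm^h$. Each agent inspects at most $\kappa_0+2\eta^{-4}$ agents.

An estimate at $B$ reaches a given team $T\subseteq B$ with probability at most $m^h|T|/|B|$. Sum this over the agents of $B$ and the ancestors $B$ of $T$. The expected number of agents that sample $T$ is at most $\kappa_0$, and agents sample independently given the groups. Take
$$\kappa=\big\lceil6\kappa_0+\log_2(2nH/\zeta)\big\rceil+2\eta^{-4}.$$
By the Chernoff bound and a union bound over teams, step 2 is triggered with probability at most $\zeta/(2H)$. This event is determined by the seed, so the policy is $\kappa$-sparse. Since $|Q_0|\le H$, step 2 costs at most $\zeta$ in expectation.

By Lemmas A.1 and A.5, agents who deviate from $\mathbf a^{x^\circ}$ cost at most another $\zeta$. Combining these losses with Lemmas A.3–A.5, the joint action $\mathbf a$ of the algorithm satisfies $\mathbb EQ_0(\mathbf s,\mathbf a)\ge V_0(\mathbf s)-8\zeta$. Hence, at every state,
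$$\mathbb EQ^*(\mathbf s,\mathbf a)\ge V^*(\mathbf s)-10\zeta .$$
Summing this inequality along the trajectory, as in the performance difference lemma (Kakade and Langford, 2002), bounds the gap by $10\zeta/(1-\gamma)=\epsilon$.

Finally, $1/\eta$ and $m$ are at most $(dRDN/\epsilon)^{O_{\gamma,L}(1)}$, and $h\le6D$. This gives the stated bound on $\kappa$. ∎

## B Lower Bounds

**Lemma B.1.** *Let $X$ be symmetric and nonnegative. All weights below are sums over ordered pairs.*

1. *Every $B\subseteq[n]$ can be partitioned into $\varphi$-expanders for $X$ so that the separated pairs have weight at most $2\varphi|B|\lg n$.*
2. *Label the agents of a $\varphi$-expander, and fix a most frequent label. If $p$ agents carry other labels, then the differently labeled pairs have weight at least $\varphi p$.*

*Proof.* For part 1, repeatedly split along a cut that violates the definition, charging $2\varphi$ to each agent on the smaller side. An agent is charged at most $\log_2n$ times. For part 2, every other label class has at most half the agents, so sum the expansion inequality over these classes. ∎

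Both tasks below have the same form. At time $0$, each agent's action determines its next state. Reward is paid only at time $1$, after which every agent enters an absorbing state. Features are zero on initial and absorbing states. We use the Euclidean norm and clip rewards to $[-1,1]$, which changes nothing at attainable fields. The tasks are then $1$-Lipschitz.

The gap of a policy is at least $\gamma$ times its expected time-1 loss under any distribution of initial states. It suffices to bound that loss for each fixed seed.

### B.1 Proof of Theorem 4.4

**The task.** An initial state is an unordered pair $\{o,-o\}$ with $o\in\{\pm1\}^q$. The action selects one member of the pair by specifying its first coordinate. The next state is the selected vector, and its feature is that vector divided by $\sqrt q$. The reward is $\langle\psi(s_i),g_i\rangle$.

**The initial distribution.** Draw $\xi^1,\dots,\xi^q$ independently from $\mathcal N(0,K)$. Given these, draw independent signs $o_{ik}$ with means $\sin\xi_i^k$. Agent $i$ starts at $\{o_i,-o_i\}$, and we write its selection as $\sigma_io_i$.

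For $i\ne j$, the overlap $\hat c_{ij}=\langle o_i,o_j\rangle/q$ has variance at most $1/q$ and mean
$$\mathbb E[\sin\xi_i^1\sin\xi_j^1]=e^{-(K_{ii}+K_{jj})/2}\sinh K_{ij}\ge K_{ij}/3 .$$
The optimal reward is at least the reward of $\sigma\equiv1$. So the expected loss is at least
$$\frac2n\,\mathbb E\sum_{i,j}\bar w_{ij}\hat c_{ij}\mathbb 1\{\sigma_i\ne\sigma_j\}\ \ge\ \frac2{3n}\,\mathbb E\sum_{i,j}G_{ij}K_{ij}\mathbb 1\{\sigma_i\ne\sigma_j\}-\frac2{\sqrt q}.\tag{7}$$

**A variance bound.** Let $B$ be one of the expanders, and put $Y(o)=\sum_{i\in B}\sigma_i$. Negating all of $o$ preserves its law and all initial states, and it negates $Y$. Thus $\mathbb EY=0$.

Let $\partial_{jk}Y$ be half the difference between the values of $Y$ at $o_{jk}=1$ and at $o_{jk}=-1$. Let $n_j(o)$ count the agents of $B$ that inspect $j$ on input $o$. Only these agents can change $\sigma_i$ when $o_{jk}$ flips, so $|\partial_{jk}Y|\le n_j$. Sparsity gives $n_j\le\kappa$ and $\sum_jn_j\le\kappa|B|$. Therefore
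$$\sum_{j,k}(\partial_{jk}Y)^2\le q\kappa^2|B|.$$

The Efron–Stein inequality now gives $\mathrm{Var}(Y\mid\xi)\le q\kappa^2|B|$. The derivative of $\mathbb E[Y\mid\xi]$ in $\xi_j^k$ is $\cos(\xi_j^k)\,\mathbb E[\partial_{jk}Y\mid\xi]$. By the Gaussian Poincaré inequality, $\mathrm{Var}\,\mathbb E[Y\mid\xi]\le\mu q\kappa^2|B|$. Adding the two bounds,
$$\mathbb EY^2\le2\mu q\kappa^2|B|\le|B|^2/4 .$$

The minority sign in $B$ is held by $(|B|-|Y|)/2$ agents, which is at least $|B|/4$ in expectation. By Lemma B.1, the right side of (7) is at least $\varphi\delta/6-2/\sqrt q\ge\varphi\delta/12$. ∎

### B.2 Proof of Theorem 4.5

**Addresses.** Take a finite field $\mathbb F$ with $b<|\mathbb F|\le2b$, and call $b$ of its nonzero elements *colors*. For each $\ell\le D$ and $B\in\mathcal P_\ell$, color the non-singleton children of $B$ one at a time, always using a color that covers the fewest agents so far. Each color then covers at most $2|B|/b$ agents in these children. Color singleton children arbitrarily.

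Let $z_\ell(i)$ be the color of $\mathcal P_{\ell+1}(i)$. The *address* of agent $i$ is the word $z_1(i)\cdots z_D(i)$.

**Sharings.** A *sharing* is a family of polynomials $p_\alpha$ over $\mathbb F$ of degree less than $k$, indexed by color words of length less than $D$, such that $p_{\alpha z}(0)=p_\alpha(z)$ whenever both are defined. Its *secret* is $p_\emptyset(0)$. Its *share* at an address $\alpha z$ of length $D$ is $p_\alpha(z)$. Sharings form a vector space.

We claim that for any set of fewer than $k^D$ addresses, some sharing has secret $1$ and zero shares on that set. We use induction on $D$. At depth $0$, a sharing is a single value and the set is empty. For the inductive step, fewer than $k$ colors are the first letter of $k^{D-1}$ or more addresses in the set. Choose $p_\emptyset$ to vanish at those colors, with $p_\emptyset(0)=1$. Below those colors, use the zero sharing. Below any other color $z$, use $p_\emptyset(z)$ times the sharing given by induction. This proves the claim.

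Draw a sharing uniformly. Agent $i$ starts in state $(i,y_i)$, where $y_i$ is the share at its address. The sharings consistent with a transcript of fewer than $k^D$ inspections, adaptive or not, form a coset of the subspace vanishing at the inspected addresses. By the claim, the secret is uniform on that coset. So each agent guesses the secret with probability at most $1/2$.

**The task.** Agent $i$ chooses polynomials $f_1^i,\dots,f_D^i$ of degree less than $k$. Its next state records them together with $(i,y_i)$. The agent is *valid* if
$$f_\ell^i(z_\ell(i))=f_{\ell+1}^i(0)\quad(\ell<D),\qquad f_D^i(z_D(i))=y_i .$$

Let $\theta=\varphi\delta/(16D)$. For each level, choose unit vectors $e(B,f)$, indexed by parts and polynomials, whose distinct members have inner products at most $\theta$ in absolute value. Random sign vectors achieve this in dimension $O(\theta^{-2}\log(n|\mathbb F|^k))$. Define
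$$\psi(s_i)=D^{-1/2}\big(e(\mathcal P_\ell(i),f_\ell^i)\big)_{\ell\le D},\qquad r=\tfrac12\mathbb 1\{i\text{ valid}\}+\tfrac12\langle\psi(s_i),g_i\rangle .$$
The dimension is as stated, and the team reward is within $\theta/2$ of
$$\frac{\#\{\text{valid agents}\}}{2n}+\frac1{2Dn}\sum_{\ell\le D}\sum_{i,j}\bar w_{ij}\mathbb 1\{j\in\mathcal P_\ell(i),\ f_\ell^i=f_\ell^j\}.$$
If every agent plays the true polynomials along its address, every term is maximized.

In each part $B\in\mathcal P_\ell$, fix a most frequent polynomial $f_B$ among the $f_\ell^i$. Call an agent *bad* if it is invalid or differs from $f_B$ in one of its $D$ parts. By Lemma B.1, the loss is at least
$$\frac{\varphi}{2Dn}\,\#\{\text{bad agents}\}-\theta.\tag{8}$$

**Many agents are bad.** Let $U$ be the union of the non-singleton parts of $\mathcal P_{D+1}$. Call $i\in U$ *unlucky* if, for some $\ell$, the polynomial $f_{\mathcal P_\ell(i)}$ differs from the true polynomial of that part but agrees with it at $z_\ell(i)$. Distinct polynomials agree at fewer than $k$ colors. So at most $2Dkn/b\le\delta n/4$ agents are unlucky.

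Suppose $i\in U$ is neither bad nor unlucky. Then $f_D^i$ agrees with the true polynomial at $z_D(i)$, and so equals it. Validity then makes $f_{D-1}^i$ agree with the true polynomial at $z_{D-1}(i)$, so it too is correct. Continuing upward, $f_1^i(0)$ is the secret.

For each agent this has probability at most $1/2$. The expected number of bad agents is therefore at least $|U|/2-\delta n/4\ge\delta n/4$. By (8), the expected loss is at least $\varphi\delta/(16D)$. ∎

## C From Sparse Policies to a Hierarchy

### C.1 Two Matrix Lemmas

The first lemma is the greedy argument of Frieze and Kannan (1999).

**Lemma C.1.** *Let $Y$ be a matrix on $B$ with $\|Y\|_F^2\le\rho$, and let $\vartheta\in(0,1]$. There are $u_i,v_i\in[-1,1]^R$, with $R=\lceil\rho/\vartheta^2\rceil$, such that $Y'_{ij}=\langle u_i,v_j\rangle/|B|$ satisfies $\|(Y-Y')f\|_1\le\vartheta|B|$ for all $f\in[-1,1]^B$.*

*Proof.* While the residual $Z$ has sign vectors $a,f$ with $a^\top Zf>\vartheta|B|$, subtract $\vartheta af^\top/|B|$ from it. Each step lowers $\|Z\|_F^2$ by more than $\vartheta^2$. ∎

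**Lemma C.2.** *Let $X$ be a symmetric nonnegative matrix on $B$ with row sums at most $1$, and let $\rho\ge1$ be an integer. There are $\tau\ge0$, a matrix $Y$ with $\|Y\|_F^2\le\rho$, and a kernel $K$ on $B$ of scale $|B|/\rho$, such that*
$$\max_{f\in[-1,1]^B}\|(X-Y)f\|_1\le\tau|B|,\qquad\tau^4|B|\le4\sum_{i,j}X_{ij}K_{ij}.$$

*Proof.* Define $\tau$ by
$$\tau^2|B|=\min_{0\preceq\Pi\preceq I,\ \mathrm{tr}\,\Pi\le\rho}\ \max_{f\in\{\pm1\}^B}\langle Xf,(I-\Pi)Xf\rangle,$$
and put $Y=\Pi X$ for a minimizer $\Pi$. Since $\|X\|\le1$, we have $\|Y\|_F^2\le\rho$. The first inequality follows from $(I-\Pi)^2\preceq I-\Pi$, Cauchy–Schwarz, and convexity in $f$.

By the minimax theorem, there is a distribution $p$ on sign vectors with
$$\tau^2|B|=\min_\Pi\mathrm{tr}\big((I-\Pi)X\Phi\Phi^\top X\big),$$
where $\Phi$ has columns $\sqrt{p_f}\,f$. This minimum is the sum of the squared singular values of $X\Phi$ after the first $\rho$.

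Obtain $\Psi$ from $\Phi$ by projecting out its top $\rho$ right singular vectors. The rows of $\Phi$ are unit vectors. So the rows of $\Psi$, and hence those of $X\Psi$, have norm at most $1$, and $\|\Psi\|^2\le|B|/\rho$. The matrices $X\Psi$ and $X\Phi$ differ by a matrix of rank at most $\rho$. The Eckart–Young theorem gives $\|X\Psi\|_F^2\ge\tau^2|B|$.

Put
$$K^\pm=\tfrac14(X\Psi\pm\Psi)(X\Psi\pm\Psi)^\top,\qquad K=\tfrac12\big(K^+\circ K^++K^-\circ K^-\big).$$
Both $K^\pm$ are positive semidefinite, with diagonal at most $1$ and norm at most $|B|/\rho$. The Schur product theorem gives $0\preceq K^\pm\circ K^\pm\preceq\|K^\pm\|I$. So $K$ is a kernel of scale $|B|/\rho$. Finally,
$$\tau^2|B|\le\|X\Psi\|_F^2=\sum_{i,j}X_{ij}(K_{ij}^+-K_{ij}^-)\le2\sum_{i,j}X_{ij}\sqrt{K_{ij}}\le2\Big(|B|\sum_{i,j}X_{ij}K_{ij}\Big)^{1/2}.\qquad∎$$

### C.2 One Partition for All Kernels of a Given Scale

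For the rest of this appendix, $w$ satisfies condition (a) of Theorem 4.1 with exponent $c$.

**Lemma C.3.** *For every $\theta\in(0,1)$ there is an integer $\Lambda\le(N/\theta)^{O_{c,\gamma}(1)}$ with the following property. For every $\mu\ge1$, there is a partition $\mathcal Q_\mu$ into parts of size at most $\Lambda\mu$ such that*
$$\sum_{i,j\text{ separated by }\mathcal Q_\mu}G_{ij}K_{ij}\le\theta n\qquad\text{for all }K\in\mathcal K_\mu .$$

*Proof.* Let $a=\theta/4$. Let $K^*$ maximize $\sum_{i,j}G_{ij}\ln(a+K_{ij})$ over the compact convex set $\mathcal K_\mu$. First-order optimality gives, for all $K\in\mathcal K_\mu$,
$$\sum_{i,j}\frac{G_{ij}K_{ij}}{a+K_{ij}^*}\le\sum_{i,j}\frac{G_{ij}K_{ij}^*}{a+K_{ij}^*}\le n .$$
So the pairs with $K^*_{ij}\le a$ contribute at most $2an$ to $\sum G_{ij}K_{ij}$.

Put $\varphi=a^2/(2\lg n)$ and $\delta=a^2$, and let $q$ be as in Theorem 4.4. Set $\kappa=\kappa^*(w,q,\gamma\varphi\delta/24)$ and $\Lambda=8q\kappa^2$. Condition (a) gives the stated bound on $\Lambda$.

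By Lemma B.1, partition $[n]$ into $\varphi$-expanders for $G\circ K^*$, separating weight at most $a^2n$. By Theorem 4.4 and the choice of $\kappa$, the parts of size at least $\Lambda\mu$ cover fewer than $a^2n$ agents. Split those parts into singletons to obtain $\mathcal Q_\mu$.

The separated pairs now have $(G\circ K^*)$-weight at most $2a^2n$. Those with $K^*_{ij}>a$ therefore have $G$-weight at most $2an$. Since every entry of a kernel is at most $1$, the total is at most $4an=\theta n$. ∎

### C.3 Proof of Theorem 4.1

Theorem 4.2 shows that (b) implies (a). For the converse, fix $w\in\mathcal F$ and $\epsilon\in(0,1)$.

**Choosing the depth.** For an integer $D\ge1$, put
$$k=\lceil DN/\epsilon\rceil,\qquad\varphi=\frac{\epsilon}{6DN},\qquad\delta=\frac{\epsilon}{3\nu},\qquad b=\lceil8Dk/\delta\rceil .$$
Let $d$ be the dimension bound in Theorem 4.5 for these parameters, and let $\epsilon_1=\gamma\varphi\delta/(32D)$.

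We have $k\ge2$, $D\le k$, $N\le k$ and $\varphi,\delta\ge1/(6k)$. Hence $dN/\epsilon_1\le k^{C_1}$, where $C_1$ depends only on $\gamma$ and, in particular, not on $D$. Fix $D=\lfloor cC_1\rfloor+1$. Then (a) gives
$$\kappa^*(w,d,\epsilon_1)\le k^{cC_1}<k^D .$$
So no nested partitions satisfy all three hypotheses of Theorem 4.5.

**Building the partitions.** Put $\vartheta=\delta/(2D)$ and $\theta=\vartheta^4/(4\lg n)$. Take $\Lambda$ and $\mathcal Q_\mu$ from Lemma C.3, and let $\rho=2\Lambda b$.

Let $\mathcal P_1$ be the partition of $[n]$ into $\varphi$-expanders for $G$ given by Lemma B.1. For $\ell=1,\dots,D$, split each $B\in\mathcal P_\ell$ as follows.

- If $|B|<\Lambda b$, split $B$ into singletons.
- Otherwise, let $\mu_B$ be the power of two with $\mu_B\le|B|/(\Lambda b)<2\mu_B$, and split $B$ along $\mathcal Q_{\mu_B}$. The pieces have size at most $|B|/b$.

Let $X_B$ be the restriction of $G$ to the pairs in $B$ separated by this split. If $\ell<D$, split each piece further into $\varphi$-expanders by Lemma B.1. The resulting partition is $\mathcal P_{\ell+1}$.

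These partitions satisfy the first two hypotheses of Theorem 4.5, so they violate the third. The pairs inside parts of $\mathcal P_{D+1}$ therefore have weight at most $\delta n$. The $D$ rounds of expander decomposition separate weight at most $2D\varphi n\lg n=\delta n$. Every other pair belongs to exactly one $X_B$. Hence
$$\Big\|G-\sum_{\ell\le D}\sum_{B\in\mathcal P_\ell}X_B\Big\|_\square\le2\delta.\tag{9}$$

**Each level has low rank.** Fix $\ell$. If $|B|<\Lambda b$, then $\|X_B\|_F^2\le|B|\le\rho$, and we set $Y_B=X_B$ and $\tau_B=0$. For every other $B\in\mathcal P_\ell$, apply Lemma C.2 to $X_B$ to obtain $\tau_B$, $Y_B$ and $K_B$. The kernel $K_B$ has scale $|B|/\rho<\mu_B$.

For each $\mu$, the kernels $K_B$ with $\mu_B=\mu$ form the diagonal blocks of one member of $\mathcal K_\mu$. The corresponding $X_B$ are supported on pairs separated by $\mathcal Q_\mu$. There are at most $\lg n$ values of $\mu$, so Lemmas C.2 and C.3 give
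$$\sum_{B\in\mathcal P_\ell}|B|\,\tau_B^4\le4\theta n\lg n=\vartheta^4n .$$
By Jensen's inequality, $\sum_B|B|\tau_B\le\vartheta n$.

Now apply Lemma C.1 to each $Y_B$. This approximates $\sum_{B\in\mathcal P_\ell}X_B$ within $2\vartheta$ in cut norm by one layer of rank $\lceil\rho/\vartheta^2\rceil$ on $\mathcal P_\ell$. Summing over the levels and using (9), $G$ is within $2\delta+2D\vartheta=\epsilon/\nu$ of a matrix of depth $D$ and that rank.

Finally, multiply row $i$ by $\deg_{\max}/\deg_i\le\nu$. This turns $G$ into $\bar w$ and leaves an error of at most $\epsilon$. Splitting each rank-one term into $\lceil\nu\rceil$ equal copies restores the bound on the entries of $u_i^\ell$. Thus
$$\mathrm{rk}_D(w,\epsilon)\le\lceil\nu\rceil\lceil\rho/\vartheta^2\rceil\le(N/\epsilon)^{c'},$$
where $D$ and $c'$ depend only on $c$ and $\gamma$. ∎

## D Proof of Corollary 4.6

Suppose that deleting total weight at most $\epsilon n/2$ from $\bar w$ leaves a block-diagonal matrix whose blocks have squared Frobenius norm at most $\rho$. Then Lemma C.1 gives $\mathrm{rk}_1(w,\epsilon)\le\lceil4\rho/\epsilon^2\rceil$. The squared Frobenius norm of a block is at most its number of rows times its largest entry. We use this criterion for all the positive claims.

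**Part 1.** For weights in $[0,1]$ and degrees $\Omega(n)$, one block has $\rho=O(1)$.

On a $p$-dimensional grid, let $t$ be the interaction range in grid units, clipped to lie between $1$ and the side length. For radial or exponential weights, each row of $\bar w$ has entries $O(t^{-p})$ and mean jump length $O(t)$. Randomly shifted cubes of side $O(t/\epsilon)$ separate expected weight at most $\epsilon n/2$, and they have $\rho=O(\epsilon^{-p})$.

In a planar graph of bounded degree, deleting at most $\epsilon n/4$ edges leaves components of size $O(\epsilon^{-2})$ (Lipton and Tarjan, 1980).

**Part 2.** For every $\alpha\ge0$ we have $\nu\le2$.

If $\alpha<1$, delete the pairs at distance at most $\theta n$. They have weight $O(\theta^{1-\alpha})$ per row, and the remaining matrix has $\rho=O(\theta^{-\alpha})$. Take $\theta$ polynomially small in $\epsilon$.

If $\alpha>1$, randomly shifted intervals of length $t$ separate expected weight $O\big(\sum_{j\ge1}j^{-\alpha}\min\{1,j/t\}\big)$ per row. This decays polynomially in $t$, and $\rho\le t$.

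If $\alpha=1$, then $\deg_{\max}\le2\lg n$. Within an interval $B$, every off-diagonal entry of $G$ is at least $1/(2|B|\lg n)$. So every interval is a $\varphi$-expander with $\varphi=1/(4\lg n)$.

Fix any $D$, and take $k=\lceil\lg n\rceil$, $\delta=1$ and $b=8Dk$. For large $n$, repeatedly splitting $[n]$ into $2b$ nearly equal intervals satisfies the hypotheses of Theorem 4.5. Thus $k^D$ inspections are necessary at parameters with $dN/\epsilon\le k^{O_\gamma(1)}$. Since $D$ is arbitrary, condition (a) fails.

**Part 3.** For the aisle network, let $K$ be the average of the same-row and same-column indicator matrices. Then $K\in\mathcal K_{\sqrt n}$ and $G\circ K=G/2$. The second eigenvalue of $G$ is at most $1/2$, so $[n]$ is a $\frac18$-expander for $G\circ K$. Theorem 4.4, with $\delta=1$ and $q=192^2$, gives gap at least $\gamma/96$ whenever $8q\kappa^2\le\sqrt n$.

For a regular expander of fixed degree, take $K=(I+G)/2\in\mathcal K_1$. Then $G\circ K$ is a constant multiple of $G$. Theorem 4.4 gives a constant gap, with constant $q$, whenever $8q\kappa^2\le n$. ∎
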